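# Prior-Free Collaboration among Heterogeneous Strategic Agents in Bandits and MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents who face the same multi-armed bandit can be made to explore together by the threat of losing each other's data. The known guarantee needs identical agents, and its mechanism is computed from their prior. We remove both restrictions. Each of $m$ long-lived agents has her own arms, her own rewards and arbitrary private information, and the agents are linked only by an unknown model from a class of bounded eluder dimension.

We give one mediated mechanism, `PINE`, which uses no payments and does not know the prior. For every prior, it has an exact sequential equilibrium with average regret $\tilde O(\sqrt{T/m}+1)$, up to a polynomial in the complexity of the class. The rate $\sqrt{T/m}$ is optimal even for identical, obedient agents. The result covers linear bandits and, when the chosen policy is verifiable, linear contextual bandits and episodic MDPs.

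## 1 Introduction

When $m$ learners explore one environment for $T$ rounds and pool their observations, regret per learner falls from order $\sqrt T$ to order $\sqrt{T/m}$. The learners need not have the same goal. Drivers with different destinations learn about the same roads, and hospitals with different patients learn about the same treatments. Each of them, however, would prefer that the others do the exploring.

Barnea, Schlisselberg and Mansour [1] showed that access to information can be enough to prevent such free-riding. Their mechanism, `CAOS`, preserves the regret of symmetric cooperative algorithms in an exact equilibrium. Its agents face one multi-armed bandit and start with the same information, and the mechanism evaluates continuation values under their prior. They leave open the extension to contextual bandits, linear bandits and MDPs.

The symmetry of the agents is essential to that analysis. If one agent prefers to continue alone, then continuing alone is equally good for everyone, so a departure does no harm. With heterogeneous agents, one who has learned enough may take away the data that another relied on. The second agent foresees this and leaves earlier, which affects a third. Departures also change what the remaining agents are told, and therefore their beliefs. An exact equilibrium has to withstand this unraveling, even when it starts at very unlikely histories.

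**Our Contributions.** We show that unraveling can always be contained at the cooperative rate.

- **Problem Formulation:** We allow different arm sets, different rewards, structured observations and arbitrarily correlated private signals. As in [1], arms and outcomes are verifiable, but agents may withhold them and may leave at any time.
- **Mechanism:** In `PINE` (Pooled Information, Noisy Elimination), each agent runs an elimination algorithm for her own problem. She is paid with deliberately noisy estimates computed from everyone's data.
  - **Equilibria:** The same mechanism has a collaborative sequential equilibrium for every prior and every signal structure (Theorem 3.4).
  - **Regret Guarantee:** For a class with eluder dimension $d$ and covering number $N$, this equilibrium has average regret $\tilde O(d^6\log^2\! N\sqrt{T/m}+d)$. For $D$-dimensional linear and linear contextual bandits the bound is $\tilde O(D^3\sqrt{T/m}+D^2)$. For tabular MDPs it is $\mathrm{poly}(\mathsf S,\mathsf A,H)\cdot\tilde O(\sqrt{T/m}+1)$.

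To our knowledge, this is the first exact equilibrium without payments that attains the cooperative rate for heterogeneous long-lived agents. A prior-free mechanism with this rate appears to be new even for identical agents.

### 1.1 Related Work

The closest work is [1], from which we take exclusion as the incentive. Unlike `CAOS`, our mechanism needs a trusted mediator. For identical agents with a known prior, `CAOS` also has a better dependence on the number of arms.

Strategic experimentation has mostly been studied with identical players, two arms and two states [2, 3, 4]. Incentivized exploration [5, 6] concerns agents who act once. In that setting, Ramalingam, Bastani and Roth [7] obtain approximate equilibria without knowing the priors. Chakarov, Cohen and Srebro [8] show that private information can force incentive-compatible advice to have linear regret. Wei et al. [9] motivate federated bandit clients with payments. Data-sharing mechanisms without payments [10, 11, 12] treat a single round of data collection.

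Our proof adapts several known ideas. Removing unwilling participants one at a time comes from Moulin mechanisms, and bounding the loss along the order of removal comes from their efficiency analysis [13, 14]. We combine this with iterative outlier removal [15] and the eluder dimension [16]. The noise is the exponential mechanism [17], and differential privacy has been used to stabilize games before [18, 19]. The estimator is a Scheffé-type tournament [20], and the elimination step follows [21]. We locate the equilibrium inside a set of strategies that contains best responses to itself, in the spirit of [22].

## 2 Problem Formulation

> **Protocol 1: Interaction Protocol**
>
> A state $\theta\sim Q$ is drawn, and agent $i$ privately observes $s_i(\theta)$. For $t=1,\dots,T$:
> 1. The mediator sends private messages.
> 2. Each agent $i$ plays an arm $a_i^t\in\mathcal A_i$ and privately observes an outcome $o_i^t\sim P_\theta(\cdot\mid a_i^t)$.
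> 3. Each agent either discloses $(a_i^t,o_i^t)$ to the mediator or withholds it.

**Heterogeneous bandits.** The arm sets $\mathcal A_i$ are finite, and we regard them as disjoint. Each arm $a$ has a finite outcome set and a reward function $r_a$ from outcomes to $[0,1]$. An *instance* $z$ gives every arm an outcome distribution $P_z(\cdot\mid a)$, with mean reward $v_z(a)$. An arm may be a policy and its outcome a trajectory, as in [23]. A class $\mathcal F$ of instances is known to all.

An *information structure* consists of a probability space $(\Theta,Q)$, a measurable map from states to instances in $\mathcal F$, and finite-valued measurable signals $s_i(\theta)$. We also write $\theta$ for the instance at state $\theta$. Given $\theta$, each play draws a fresh independent outcome. For $a\in\mathcal A_i$ let
$$\Delta_\theta(a)=\max_{a'\in\mathcal A_i}v_\theta(a')-v_\theta(a),\qquad \mathrm{Regret}_i=\mathbb E\sum_{t=1}^T\Delta_\theta(a_i^t).$$

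**Equilibria.** Each agent maximizes her expected total reward, or equivalently minimizes her regret. The agents know the information structure. The mediator does not, and commits to a rule in advance.

With finite message sets this is a finite game of perfect recall: integrate out $\theta$, and let Nature draw each observation from its conditional law given the past. A *sequential equilibrium* [24] is a profile that is optimal at every information set, under beliefs that are limits of Bayesian beliefs along fully mixed profiles converging to it. In particular, it is an exact Nash equilibrium.

A *solo strategy* $\sigma$ is a deterministic single-agent algorithm with a given horizon. Its expected regret at $\theta$ is $R_\theta(\sigma)$.

**Complexity of the class.** For each arm $a$, fix a finite family $\mathcal G_a$ of $[0,1]$-valued functions of the outcome that contains $r_a$. Define
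$$\delta_a(z,z')=\max_{g\in\mathcal G_a}\left|\mathbb E_z g-\mathbb E_{z'}g\right|.$$
Fix a set $\mathcal Z$ of $N$ instances such that every $\theta$ has some $z\in\mathcal Z$ with $\max_a\delta_a(\theta,z)\le 1/(mT)$. Let $z_\theta$ be the first such element.

A *probe* is a list $\pi=(a_1,\dots,a_M)$ of arms of one agent. It defines the pseudometric $\delta_\pi=(\frac1M\sum_j\delta_{a_j}^2)^{1/2}$.

**Definition 2.1.** A family of probes has *eluder dimension at most $d$*, for an integer $d\ge1$, if there are no $z_0\in\mathcal Z$, $\epsilon\ge1/(mT)$, probes $\pi_1,\dots,\pi_{d+1}$ in the family and $z_1,\dots,z_{d+1}\in\mathcal Z$ with
$$\delta_{\pi_j}(z_0,z_j)>\epsilon\quad\text{and}\quad\sum_{l<j}\delta_{\pi_l}(z_0,z_j)^2\le\epsilon^2\qquad\text{for all }j.$$

For single arms, with $\mathcal G_a=\{r_a\}$ and $\mathcal Z\subseteq\mathcal F$, this is at most the eluder dimension of [16] at scale $1/(mT)$.

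**Definition 2.2.** A *$(d,J,M)$-probing rule* assigns a probe $\pi(S,\mathcal V)\in S^M$ to each agent $i$ and all nonempty $S\subseteq\mathcal A_i$ and $\mathcal V\subseteq\mathcal Z$. It must satisfy two conditions.

1. The family of all these probes, over all agents, has eluder dimension at most $d$.
2. Let $\eta\ge1/(mT)$ and $\mathcal V_1\supseteq\dots\supseteq\mathcal V_{J+1}\ni z_0$. Suppose $\delta_{\pi(S,\mathcal V_j)}(z_0,z)\le\eta$ for all $j\le J$ and $z\in\mathcal V_{j+1}$. Then $\delta_a(z_0,z)\le2\sqrt d\,\eta$ for all $a\in S$ and $z\in\mathcal V_{J+1}$.

If the single arms have eluder dimension at most $d$, a $(d,d,1)$-probing rule exists (Appendix C). Longer probes serve only to sharpen the linear case.

## 3 The PINE Mechanism

The mechanism is designed so that what an agent sees hardly depends on who else participates. When the pooled data are accurate enough for her probe, she receives an estimate whose added noise dominates the estimation error. Otherwise she is dismissed.

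### 3.1 The PINE protocol

Fix a $(d,J,M)$-probing rule and set
$$L=\lceil\log_2(T+1)\rceil,\quad B=JL,\quad u=\ln(3NBT),\quad\beta=4uB,\quad G=2^{11}\sqrt d\,uB^2 .$$
Let $b$ be the least multiple of $M$ that is at least $b_0=32\sqrt d\,B\beta G\sqrt{T/m}$.

Phase $\ell=0,1,\dots$ consists of $J$ blocks of $b2^\ell$ rounds. The block containing round $T$ is the *last block* and is cut off there. There are at most $B$ blocks. For block $k$, in phase $\ell$, let $n_k$ be its length and put
$$\epsilon_k=2^{-\ell},\qquad\eta_k=\frac{\epsilon_k}{128\sqrt d},\qquad\gamma_k=\frac{\epsilon_k}{G}.$$
We always have $n_k\epsilon_k\le b$. Before the last block equality holds, so $\gamma_k\ge b/(GT)\ge1/(mT)$.

For each arm $a$ and unordered pair $\{z,z'\}$, fix a function $g$ attaining $\delta_a(z,z')$. The evidence against $z$ in a sample $(a,o)$ is
$$\mathrm{sc}(z,z';a,o)=\tfrac12\left[(g(o)-\mathbb E_zg)^2-(g(o)-\mathbb E_{z'}g)^2\right].$$
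Answers are drawn from the kernel
$$K_k(y\mid\pi,z)\ \propto\ \exp\left(-u\min\{1,\delta_\pi(z,y)/\eta_k\}\right),\qquad y\in\mathcal Z .$$

> **Algorithm 2: `PINE`**
>
> Initially every agent is a *member*, with $S_i=\mathcal A_i$. At the start of each phase, set $\mathcal V_i=\mathcal Z$. Each block $k$ starts with an empty pool and runs as follows. The last block ends after step 2.
> 1. Recommend the arms of $\pi_i=\pi(S_i,\mathcal V_i)$ to member $i$ in cyclic order.
> 2. In each round, add to the pool the sample of every member who plays the recommended arm and discloses. Dismiss all other members. Their earlier samples stay in the pool, and they receive no further messages.
> 3. At the end of the block, let $\widehat{\mathcal Z}_k=\{z\in\mathcal Z:\sum_{\text{pool}}\mathrm{sc}(z,z';a,o)\le2\beta\text{ for all }z'\in\mathcal Z\}$. If this set is nonempty, let $\hat z_k$ be its first element.
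> 4. Member $i$ *passes* if $\widehat{\mathcal Z}_k$ is nonempty and has $\delta_{\pi_i}$-diameter at most $2\gamma_k$. If she passes, send her an independent *answer* $y\sim K_k(\cdot\mid\pi_i,\hat z_k)$. Otherwise send $\bot$ and dismiss her.
> 5. After an answer, replace $\mathcal V_i$ by $\{z\in\mathcal V_i:\delta_{\pi_i}(z,y)\le\eta_k\}$, unless this set is empty.
> 6. If the phase ends, let $\bar z$ be the first element of $\mathcal V_i$. Keep in $S_i$ the arms with $v_{\bar z}(a)\ge\max_{S_i}v_{\bar z}-\epsilon_k/4$.

### 3.2 The pruning procedure

Some agents will leave, for example those whose signal reveals their best arm. We now fix an information structure and construct histories at which agents will certainly stay. The construction is used only in the analysis.

**Ideal histories.** Consider the tree of agent $i$'s histories in which she always obeys, discloses and is answered. The root branches on her signal. A *decision node* $x$ is the start of a round and has a recommended arm $a_x$. A *request* $e$ is the end of a block other than the last, just before the answer, and has a probe $\pi_e$. *Leaves* $\omega$ are complete histories. We write $x\preceq x'$ if $x$ is a prefix of $x'$.

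The *ideal probability* $q_\theta(x)$ is the probability of $x$ when the signal is $s_i(\theta)$, outcomes follow $P_\theta$, and every answer is drawn from $K_k(\cdot\mid\pi_e,z_\theta)$. It does not depend on the other agents' play.

At $\theta$, a node is *accurate* if every answer on its path satisfies $\delta_{\pi_e}(z_\theta,y)\le\eta_k$. A node $x$ is *typical* if, for every request $e\preceq x$, the agent's own samples in the block of $e$ satisfy
$$\sum\mathrm{sc}(z,z_\theta;a,o)\ \ge\ \tfrac14\sum\delta_a(z_\theta,z)^2-\beta\qquad\text{for all }z\in\mathcal Z.\tag{1}$$
A node is *regular* if it is both accurate and typical.

**Protection and marks.** The procedure shrinks a set of *protected* nodes. Initially these are all decision nodes and requests before the last block. For each $\theta$ it also grows a set of *$\theta$-marked* requests, initially empty.

Consider a request $e$ such that no request $e'\preceq e$ is $\theta$-marked. We call it *$\theta$-live* if it is protected, and *$\theta$-good* if it is regular at $\theta$.

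For a request $e$ in block $k$, put $\phi_{\theta,e}(z)=\min\{1,\delta_{\pi_e}(z_\theta,z)^2/\gamma_k^2\}$. Summing over all agents' trees, define
$$W_{\theta,k}(z)=\sum_{\theta\text{-live }e\text{ in block }k}q_\theta(e)\,\phi_{\theta,e}(z).$$
Let $\kappa_k=0$ if $n_k\gamma_k^2>16\beta$. Otherwise let $\kappa_k=256\beta^2/(n_k\gamma_k^2)$, which is at least $16\beta$. A $\theta$-live request $e$ in block $k$ is *unsupported* if some $z\in\mathcal Z$ has $\delta_{\pi_e}(z_\theta,z)>\gamma_k$ and $W_{\theta,k}(z)<\kappa_k$. In words, too few agents can be counted on to rule out a model that matters to this request.

**Charges.** Let $\rho=1+1/B$ and $\Lambda=e^{2uB}$. Write $k(e)$ for the block of $e$. A leaf is charged
$$c_\theta(\omega)=b+T\,\mathbf 1\{\omega\text{ inaccurate}\}+\Lambda T\,\mathbf 1\{\omega\text{ atypical}\}+\sum_{\theta\text{-marked }e\preceq\omega}BT\epsilon_{k(e)} .$$
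Put $C_\theta(x)=\sum_{\omega\succeq x}q_\theta(\omega)c_\theta(\omega)$ and $C(x)=\int C_\theta(x)\,dQ$. Define $\lambda_B=0$ and $\lambda_{k-1}=\rho^3\lambda_k+38$, so that $\lambda_0\le38e^3B\le800B$.

For a protected decision node $h$ in block $k$, let $X(h)$ be the set of protected decision nodes $x\succeq h$ in block $k$. Let $E(h)$ be the set of protected requests $e\succeq h$ in block $k$. The *budget* of $h$ is
$$\Gamma(h)=\lambda_k\sum_{e\in E(h)}C(e)+\frac2{n_k}\sum_{x\in X(h)}C(x).$$

> **Algorithm 3: Pruning**
> 1. For every $\theta$: while some $\theta$-live request is unsupported, $\theta$-mark the first one.
> 2. Look for a protected decision node $h$, and a solo strategy $\sigma$ for the rounds from $h$ onward, such that
> $$\sum_{e\in E(h)}\int\mathbf 1\{e\text{ is }\theta\text{-good}\}\,q_\theta(e)R_\theta(\sigma)\,dQ\ \le\ \rho\,\Gamma(h).\tag{2}$$
> 3. If there is no such pair, stop. Otherwise call $h$ an *exit* and record $\sigma_h=\sigma$, $E_h=E(h)$ and $X_h=X(h)$. Unprotect $h$ and all its descendants, and return to step 1.

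The trees are finite, so the procedure stops. The marks are determined by finitely many measurable conditions on $\theta$. From now on, protection, marks and charges refer to the final configuration. Three properties follow.

- **(F1)** No $\theta$-live request is unsupported.
- **(F2)** Inequality (2) fails for every protected decision node and every solo strategy.
- **(F3)** Every exit $h$ still satisfies (2) with its recorded $\sigma_h$, $E_h$ and $X_h$, because later marks only decrease the left side and increase the right side. The sets $E_h$ are pairwise disjoint, and so are the sets $X_h$.

### 3.3 PINE has a collaborative sequential equilibrium

Call a strategy *loyal* if the agent obeys at every protected decision node, and discloses whenever she has obeyed as a member. Elsewhere it is unrestricted.

In the next three lemmas, fix agent $i$ and arbitrary loyal strategies for the others. Let $p_\theta(x)$ be the actual probability, given $\theta$, that she reaches $x$ if she obeys and discloses along the way.

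**Lemma 3.1 (Comparison).** For every $\theta$ and every node $x$ of agent $i$:

1. $p_\theta(x)\le\Lambda q_\theta(x)$. If $x$ is typical, then $p_\theta(x)\le\rho\,q_\theta(x)$.
2. If $x$ is a protected $\theta$-good request, then $p_\theta(x)\ge q_\theta(x)/\rho$. Moreover, the probability of reaching $x$ and then receiving $\bot$ is at most $q_\theta(x)/T$.

**Lemma 3.2 (Reference strategy).** Agent $i$ has a strategy with regret at most $\lambda_0C(\mathrm{root}_i)$. For each protected request $e$, the contribution $V(e)$ to this regret from the rounds after $e$, on the event that $e$ is reached, is at most $\lambda_{k(e)}C(e)$.

**Lemma 3.3 (Strict incentives).** Every protected decision node $h$ has $\int p_\theta(h)\,dQ>0$. Every pure continuation that disobeys at $h$ is strictly worse than some continuation that obeys at $h$.

**Theorem 3.4.** For every information structure, `PINE` has a sequential equilibrium in which all strategies are loyal.

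**Proof sketch.** An agent who disobeys is left with some solo strategy $\sigma$. She could instead obey while her history remains protected, and start the same $\sigma$ if protection ends within the block. On those branches she loses only the cost of waiting. On the other branches she reaches a protected request and can use the reference strategy. By (F2) and Lemma 3.1, her gain there exceeds the cost of waiting. Loyal profiles therefore have loyal best responses, and a fixed-point argument gives the equilibrium. The full proofs are in Appendix A. ∎

## 4 Regret Guarantees

### 4.1 General classes

**Theorem 4.1 (Main theorem).** Run `PINE` with a $(d,J,M)$-probing rule. For every information structure there is a sequential equilibrium with
$$\frac1m\sum_{i=1}^m\mathrm{Regret}_i\ \le\ 800B(2b_0+M+2)\ =\ O\!\left(dB^5\ln^2(3NBT)\sqrt{\frac Tm}+BM\right),$$
where $B=J\lceil\log_2(T+1)\rceil$. In this equilibrium, every agent does at least as well as under her Bayes-optimal single-agent strategy.

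**Proof sketch.** By Lemma 3.2 it is enough to bound the charges. Read in reverse order, each marked request has a witness model that the preceding ones barely test. The eluder dimension therefore limits the marked mass in block $k$ to $4d\kappa_k$, however long pruning runs. Since $\kappa_k$ scales as $1/(b\epsilon_k)$ and a mark costs $BT\epsilon_k$, the total charge scales as $mb+T/b$. Our choice of $b$ balances the two terms. See Appendix B. ∎

The form of the guarantee cannot be strengthened in the following three ways.

**Proposition 4.2.** For every mechanism, each statement below holds for some linear bandit of dimension two and some prior.

1. Every strategy profile has average regret $\Omega(\sqrt{T/m})$.
2. Every strategy profile has $\mathrm{Regret}_1=\Omega(\sqrt T)$. Thus the speedup cannot be promised to each heterogeneous agent.
3. Some Nash equilibrium has average regret $\Omega(\sqrt T)$. Thus the speedup cannot be promised in all Nash equilibria.

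### 4.2 Examples

The following bounds apply to the average regret in the equilibrium of Theorem 4.1, for every information structure. The notation $\tilde O$ hides factors polylogarithmic in $m$, $T$ and the dimension parameters. Proofs are in Appendix C.

**Theorem 4.3 (Bounded eluder dimension).** If the single arms have eluder dimension at most $d$, the average regret is $\tilde O(d^6\log^2(2N)\sqrt{T/m}+d)$.

**Linear and contextual bandits.** Suppose $v_\theta(a)=\langle x_a,w_\theta\rangle$, with known $x_a\in\mathbb R^D$, $\|x_a\|\le1$ and $\|w_\theta\|\le\sqrt D$. The outcome distributions are otherwise arbitrary. This includes linear contextual bandits in which each agent has her own known, finitely supported context distribution. There an arm is a policy, and $x_a$ is its expected feature vector.

**Theorem 4.4.** In this setting the average regret is $\tilde O(D^3\sqrt{T/m}+D^2)$, regardless of the numbers of arms and contexts.

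**Episodic MDPs.** Suppose the agents share unknown transition kernels with $\mathsf S$ states, $\mathsf A$ actions and horizon $H$. Each agent has her own known initial distribution, her own known trajectory reward in $[0,1]$, and her own finite set of policies. A round is one episode.

**Theorem 4.5.** In this setting the average regret is $\mathrm{poly}(\mathsf S,\mathsf A,H)\cdot\tilde O(\sqrt{T/m}+1)$.

## 5 Discussion and Future Work

Information alone sustains exploration at the cooperative rate, even when agents differ in what they want and know, and the designer does not know their beliefs.

Several limitations remain. The constants and the polynomials in the dimension are large, and we do not know whether the cooperative dependence on dimension is attainable. We make no claim of computational efficiency. The mediator knows the arm sets, and the agents share a prior before they see their signals. In contextual bandits and MDPs, verifying the arm means verifying the chosen policy. Our proof does not cover a mediator who sees only the realized actions, because a deviation in the middle of an episode may yield an observation that the agent could not obtain later. Removing this assumption, and removing the mediator, are natural next questions.

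## A The PINE Mechanism and Equilibria

This appendix uses the elementary lemmas of Appendix D.

### A.1 Comparison with the ideal process

**Proof of Lemma 3.1.** Fix $\theta$ and $x$.

*Step 1: pinning agent $i$.* Consider the process, run up to the time of $x$, in which agent $i$'s samples and answers are dictated by $x$ and she is never dismissed. Everything else evolves as in the game. Write $\mathbb P^x$ for its law. For a request $e\prec x$ in block $k$, followed on $x$ by the answer $y_e$, let
$$Y_e=\mathbf 1\{i\text{ passes at }e\}\,\frac{K_k(y_e\mid\pi_e,\hat z_k)}{K_k(y_e\mid\pi_e,z_\theta)},\qquad Y=\prod_{e\prec x}Y_e .$$
Multiplying transition probabilities and summing over the other agents' histories gives
$$p_\theta(x)=q_\theta(x)\,\mathbb E^x[Y].\tag{3}$$
Likewise, if $x$ is a request, the probability of reaching it and receiving $\bot$ is $q_\theta(x)\,\mathbb E^x[Y\mathbf 1\{i\text{ fails at }x\}]$. Lemma D.2 gives $Y\le\Lambda$, which proves the first bound.

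Assume from now on that $x$ is typical. Below, $k$ ranges over the blocks of the requests $e\preceq x$.

*Step 2: confidence sets.* Loyal members disclose whenever they obey. Hence the inclusion of their samples is decided before the outcomes are drawn. By Lemma D.1, outside an event of $\mathbb P^x$-probability $BNe^{-\beta}$, their pooled samples satisfy (1) in every block $k$. Adding inequality (1) for agent $i$ and using the antisymmetry of $\mathrm{sc}$, we get
$$z_\theta\in\widehat{\mathcal Z}_k,\qquad\sum_{\text{pool}}\delta_a(z_\theta,z)^2\le16\beta\quad\text{for all }z\in\widehat{\mathcal Z}_k.\tag{4}$$

*Step 3: coupling the other agents.* For each $j\ne i$, independently draw a leaf $\omega_j\sim q_\theta$ of her tree and $B$ coins with heads probability $\nu=e^{-1/(4B^2)}$. Agent $j$ starts *coupled*. While she is coupled and obeys, her outcomes are read from $\omega_j$.

Suppose a coupled agent is answered in block $k$, and $\delta_{\pi_j}(\hat z_k,z_\theta)\le2\gamma_k$. By Lemma D.2,
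$$K_k(\cdot\mid\pi_j,\hat z_k)=\nu K_k(\cdot\mid\pi_j,z_\theta)+(1-\nu)K'$$
for some distribution $K'$. If her $k$-th coin is heads, read the answer from $\omega_j$. If it is tails, draw from $K'$ and uncouple her. She is also uncoupled if she disobeys, is dismissed, or is to be answered from a more distant $\hat z_k$. Uncoupled agents use fresh randomness. Each item read from $\omega_j$ has its ideal conditional law given everything used before it, so this construction realizes $\mathbb P^x$.

Let $e_{j,k}$ be the $k$-th request on $\omega_j$, and put
$$U_k(z)=\sum_{j\ne i}\mathbf 1\{\text{all coins of }j\text{ are heads}\}\,\mathbf 1\{e_{j,k}\text{ is }\theta\text{-live}\}\,\phi_{\theta,e_{j,k}}(z).$$
The summands are independent and lie in $[0,1]$. Agent $i$ contributes at most $1$ to $W_{\theta,k}(z)$. So if $W_{\theta,k}(z)\ge\kappa_k>0$, then $\mathbb EU_k(z)\ge\frac34(\kappa_k-1)\ge\kappa_k/2$. The Chernoff bound then gives $U_k(z)\ge\kappa_k/4$ except with probability $e^{-\kappa_k/16}\le e^{-\beta}$.

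Let $\mathcal E$ be the event that (4) and all these lower bounds hold. Since $\beta\ge2uB+2u$,
$$\Lambda\,\mathbb P^x(\mathcal E^c)\le2BN\Lambda e^{-\beta}\le\frac1{4BT}.\tag{5}$$

*Step 4: live requests pass.* We show by induction on $k$ that, on $\mathcal E$,
$$\delta_{\pi_e}(z_\theta,z)\le\gamma_k\quad\text{for all }z\in\widehat{\mathcal Z}_k$$
whenever some agent makes a $\theta$-live request $e$ in block $k$. Such an agent therefore passes.

If $\kappa_k=0$, her own samples and (4) give $n_k\delta_{\pi_e}(z_\theta,z)^2\le16\beta<n_k\gamma_k^2$.

If $\kappa_k>0$, take any $z$ with $\delta_{\pi_e}(z_\theta,z)>\gamma_k$. By (F1), $W_{\theta,k}(z)\ge\kappa_k$, so $U_k(z)\ge\kappa_k/4$. Consider an agent $j$ counted in $U_k(z)$. All decision nodes leading to $e_{j,k}$ are protected, and all earlier requests on that path are live. By loyalty, the induction hypothesis and (4), she stays coupled and completes block $k$. Hence
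$$\sum_{\text{pool}}\delta_a(z_\theta,z)^2\ge n_k\gamma_k^2\,U_k(z)\ge64\beta^2>16\beta ,$$
and $z\notin\widehat{\mathcal Z}_k$. This completes the induction.

*Step 5: conclusion.* On $\mathcal E$, passing implies $\delta_{\pi_e}(\hat z_k,z_\theta)\le2\gamma_k$, so $Y\le e^{1/(4B)}$ by Lemma D.2. With (5), this gives $\mathbb E^xY\le e^{1/(4B)}+1/(4B)\le\rho$. Part 1 follows from (3).

If $x$ is a protected good request, then all requests $e\preceq x$ are live. On $\mathcal E$ agent $i$ passes at all of them, and $Y\ge e^{-1/(4B)}$. Thus $\mathbb E^xY\ge(1-\frac1{4B})^2\ge1/\rho$. Failure at $x$ can occur only on $\mathcal E^c$, so (5) gives the last claim. ∎

### A.2 The reference strategy

The definition of the charges and Lemma 3.1(1) give the following three bounds, since $\rho\le2$:
$$T\,p_\theta(x)\le2C_\theta(x)\qquad\text{if }x\text{ is not regular},\tag{6}$$
$$BT\epsilon_k\,p_\theta(e)\le2C_\theta(e)\qquad\text{if }e\text{ is a request in block }k\text{ that is regular but not good},\tag{7}$$
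$$p_\theta(x)\Delta_\theta(a_x)\le2C_\theta(x)/n_k\qquad\text{for every decision node }x\text{ in block }k.\tag{8}$$
For (6), inaccuracy and atypicality are inherited by descendants. For (7), some $e'\preceq e$ is marked, and $\epsilon_{k(e')}\ge\epsilon_k$. For (8) at a regular node, Lemma D.3 gives $\Delta_\theta(a_x)\le\epsilon_k\le b/n_k$. At other nodes, (8) follows from (6).

**Proof of Lemma 3.2.** The agent obeys and discloses throughout the first block. On reaching a request $e$, she acts as follows.

- If $e$ is protected and she is answered, she obeys and discloses throughout the next block, and then applies these rules again.
- If $e$ is protected and she receives $\bot$, she plays a fixed arm of $\pi_e$ until the end.
- If $e$ is unprotected, then $e\in E_h$ for exactly one exit $h$ in the same block. This holds because the preceding request, if any, is protected. She ignores the mediator and runs the capped version of $\sigma_h$ from Lemma D.4.

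For a node $x$, let $V(x)$ be the expected sum of gaps from $x$ onward, counted only on the event that $x$ is reached. Call $x$ a *start node* if it opens block $1$ or is a child of a protected request. We prove by backward induction on $k$ that
$$V(e)\le\lambda_kC(e),\qquad V(x)\le(\rho^3\lambda_k+36)\,C(x)\tag{9}$$
for all protected requests $e$ and start nodes $x$ of block $k$.

*Start nodes.* The function $C$ is additive over children. By (8), the rounds of block $k$ contribute at most $2C(x)$ to $V(x)$. This settles the last block.

In any other block, a protected request $e\succeq x$ contributes at most $\lambda_kC(e)$. Now take an exit $h\succeq x$ in block $k$. When $e\in E_h$ is $\theta$-good, we have $p_\theta(e)\le\rho q_\theta(e)$, and the capped strategy has regret at most $\rho R_\theta(\sigma_h)$. When it is not good, (6), (7) and Lemma D.4 bound the contribution at $\theta$ by $18C_\theta(e)$. By (F3),
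$$\sum_{e\in E_h}V(e)\le\rho^3\Big(\lambda_k\sum_{e\in E_h}C(e)+\frac2{n_k}\sum_{x'\in X_h}C(x')\Big)+18\sum_{e\in E_h}C(e).$$
The values $C(e)$ over all block-$k$ requests below $x$ sum to $C(x)$. The sets $X_h$ are disjoint, so their values sum to at most $n_kC(x)$. Therefore $V(x)\le(2+\rho^3\lambda_k+2\rho^3+18)C(x)$. Since $\rho^3\le8$, this proves the second bound in (9).

*Protected requests.* Let $e$ be protected and in block $k-1$. Its children contribute at most $(\rho^3\lambda_k+36)C(e)$. The event of receiving $\bot$ contributes at most $2C_\theta(e)$ at each $\theta$, by three cases:

- If $e$ is good, Lemma 3.1(2) bounds the contribution by $q_\theta(e)\le C_\theta(e)$.
- If $e$ is regular but not good, the fixed arm has gap at most $\epsilon_{k-1}$, and (7) applies.
- If $e$ is not regular, (6) applies.

Hence $V(e)\le\lambda_{k-1}C(e)$, which completes the induction. Summing (9) over the start nodes of block $1$ bounds the regret by $\lambda_0C(\mathrm{root}_i)$. ∎

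### A.3 Sequential equilibrium

**Proof of Lemma 3.3.** By (F2) and Lemma 3.1(2), every solo strategy $\sigma$ for the rounds from $h$ onward satisfies
$$\sum_{e\in E(h)}\int p_\theta(e)R_\theta(\sigma)\,dQ>\Gamma(h)\ge0.\tag{10}$$
In particular, $h$ has positive probability.

An agent who disobeys at $h$ receives no further messages, so her continuation is some solo strategy $\sigma$. Its regret, weighted by the probability of $h$, is $\int p_\theta(h)R_\theta(\sigma)\,dQ$.

Consider the following alternative. She obeys and discloses until she reaches either a request in $E(h)$ or an unprotected decision node. In the first case she continues with the reference strategy. In the second she runs $\sigma$ from its beginning for the remaining rounds. Gaps are nonnegative, so this shortened run has regret at most $R_\theta(\sigma)$.

Let $F$ be the set of unprotected decision nodes at which she can stop in this way. An agent who obeys and discloses is never dismissed inside a block, so
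$$p_\theta(h)=\sum_{x\in F}p_\theta(x)+\sum_{e\in E(h)}p_\theta(e).$$
By (8) and Lemma 3.2, the weighted regret of the alternative is at most
$$\Gamma(h)+\sum_{x\in F}\int p_\theta(x)R_\theta(\sigma)\,dQ .$$
By (10), this is strictly less than $\int p_\theta(h)R_\theta(\sigma)\,dQ$. ∎

**Proof of Theorem 3.4.** We use Selten's perturbation argument [25], after deleting chance moves of probability zero. Call an information set *forced* if loyalty prescribes an action there.

Fix a small $\xi>0$. At forced sets, give each non-prescribed action probability $\xi$. Treat every other information set as a separate player, who has its owner's payoff and must put probability at least $\xi$ on each action. Nash's theorem gives an equilibrium of this game. Let $\xi\to0$ along a subsequence on which the profiles and their Bayesian beliefs converge. The limit is a loyal profile with consistent beliefs.

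At an unforced set, an action that is strictly worse than another in the limit is also strictly worse for small $\xi$. It therefore has limit probability zero. So the limit profile uses only best actions there, given the continuation.

Now argue backward through one agent's information sets, assuming that her strategy is optimal at all her later ones. By perfect recall and consistency, following that strategy is an optimal continuation after any current action. It remains to check the current action.

- At an unforced set, this was shown above.
- At a forced disclosure, withholding leads to a solo continuation. She can also play that continuation after disclosing, so disclosure is optimal under any belief.
- A protected decision node has positive probability in the limit profile, so her belief there is given by Bayes' rule. Lemma 3.3 shows that obeying is optimal.

The limit is therefore a sequential equilibrium. ∎

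## B Regret Bounds

**Lemma B.1.** For every $\theta$ and $k$, the $\theta$-marked requests in block $k$, over all agents, have total $q_\theta$-mass at most $4d\kappa_k$.

**Proof.** If $\kappa_k=0$, nothing is marked. Otherwise list the marked requests as $e_1,e_2,\dots$ in the order of marking. Let $z_j$ witness that $e_j$ was unsupported. The live set only shrinks, so every $e_l$ with $l\ge j$ was live when $e_j$ was marked. Hence
$$\delta_{\pi_{e_j}}(z_\theta,z_j)>\gamma_k,\qquad\sum_{l\ge j}q_\theta(e_l)\,\phi_{\theta,e_l}(z_j)<\kappa_k .$$
Select each index $j$ independently with probability $q_\theta(e_j)/(2\kappa_k)$. Keep a selected $j$ if the sum of $\phi_{\theta,e_l}(z_j)$ over selected $l>j$ is less than $1$. By Markov's inequality, a selected index is kept with probability at least $1/2$.

For a kept index $j$, no term of that sum is truncated. Thus
$$\sum_{\text{kept }l>j}\delta_{\pi_{e_l}}(z_\theta,z_j)^2<\gamma_k^2 .$$
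In reverse order, the kept indices form a sequence as in Definition 2.1 at scale $\gamma_k$, so there are at most $d$ of them. Taking expectations gives $\sum_jq_\theta(e_j)/(4\kappa_k)\le d$. ∎

**Proof of Theorem 4.1.** Take the equilibrium of Theorem 3.4. Each agent does at least as well as with her best single-agent strategy, and at least as well as with her reference strategy. By Lemma 3.2,
$$\sum_i\mathrm{Regret}_i\le800B\sum_iC(\mathrm{root}_i).$$

Fix $\theta$. Under $q_\theta$, a leaf is inaccurate with probability at most $BNe^{-u}\le1/T$, by Lemma D.2. It is atypical with probability at most $BNe^{-\beta}\le1/(\Lambda T)$, by Lemma D.1. Before the last block, $n_k\gamma_k^2=b\epsilon_k/G^2$, so $\epsilon_k\kappa_k\le256\beta^2G^2/b$. Lemma B.1 now gives
$$\sum_iC_\theta(\mathrm{root}_i)\le m(b+2)+\sum_kBT\epsilon_k\cdot4d\kappa_k\le m(b+2)+\frac{2^{10}dB^2\beta^2G^2T}{b}.$$
The last term equals $mb_0^2/b\le mb_0$, and $b\le b_0+M$. Integrating over $\theta$ proves the explicit bound. Finally, $b_0=2^{18}du^2B^4\sqrt{T/m}$. ∎

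**Proof of Proposition 4.2.** For every $n$ there is a prior on two-armed Bernoulli bandits under which every algorithm has regret $\Omega(\sqrt n)$ in $n$ plays [26, Theorem 5.1 and its proof].

For part 1, give all agents these two arms and take $n=mT$. The agents and the mediator together form one bandit algorithm. For part 2, give the two arms to agent 1, give every other agent a single arm of reward zero, and take $n=T$.

For part 3, every agent has a safe arm with reward $1/2$ and a Bernoulli arm with common mean $1/2\pm\epsilon$, where $\epsilon=1/(12\sqrt T)$. The sign is $+$ with probability $1/4$. Suppose all other agents always play safe. Then the remaining agent and the mediator together form a randomized single-agent algorithm.

Let $n\le T$ be her number of risky plays. Let $P_\pm$ be the laws of her history under the two signs, and let $n_\pm=\mathbb E_\pm n$. By the chain rule, $\sum(\sqrt{P_+}-\sqrt{P_-})^2\le\mathrm{KL}(P_-\|P_+)\le16\epsilon^2n_-$. Cauchy–Schwarz and $n^2\le Tn$ give
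$$n_+-n_-\le\sqrt{2T(n_++n_-)}\,\sqrt{16\epsilon^2n_-}\le\tfrac12(n_++n_-).$$
Thus $n_+\le3n_-$, and her gain over playing safe is $\epsilon(n_+-3n_-)/4\le0$. Always playing safe is therefore a Nash equilibrium, and its regret is $T\epsilon/4=\sqrt T/48$. ∎

## C Examples

### C.1 Bounded eluder dimension

**Proof of Theorem 4.3.** Let $\pi(S,\mathcal V)$ be an arm $a\in S$ that maximizes the $\delta_a$-diameter of $\mathcal V$. We check Definition 2.2(2) with $J=d$.

If its conclusion fails, then for each $j\le d+1$ the set $\mathcal V_j$ has diameter greater than $2\sqrt d\,\eta$ at the arm $a_j=\pi(S,\mathcal V_j)$. So some $z_j\in\mathcal V_j$ has $\delta_{a_j}(z_0,z_j)>\sqrt d\,\eta$. The hypothesis gives $\sum_{l<j}\delta_{a_l}(z_0,z_j)^2\le d\eta^2$. This contradicts Definition 2.1. Apply Theorem 4.1 with $J=d$ and $M=1$. ∎

### C.2 Linear and contextual bandits

**Proof of Theorem 4.4.** Take $\mathcal G_a=\{r_a\}$. A maximal $1/(mT)$-separated set of feasible parameters gives $\mathcal Z\subseteq\mathcal F$ with $N\le(3\sqrt D\,mT)^D$.

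By the Kiefer–Wolfowitz theorem [27, Theorem 21.1], each $S$ carries a distribution $\mu$, supported on at most $D(D+1)/2$ arms, such that
$$\langle x_a,w\rangle^2\le D\,\mathbb E_{a'\sim\mu}\langle x_{a'},w\rangle^2\qquad\text{for all }a\in S,\ w\in\mathbb R^D .$$
Let $M=D(D+1)$. List each arm $a'$ exactly $\lceil M\mu(a')/2\rceil$ times, and pad the list to length $M$ with arms of $S$. The resulting probe satisfies $\delta_a^2\le2D\delta_\pi^2$ for all $a\in S$. So Definition 2.2(2) holds with $J=1$ whenever $d\ge D$.

Also $\delta_\pi(z_0,z)^2=(w_z-w_{z_0})^\top\Sigma_\pi(w_z-w_{z_0})$, where $\Sigma_\pi=\frac1M\sum_jx_{a_j}x_{a_j}^\top$. Lemma D.5, with $c=1$ and $R=4D$, allows $d=\tilde O(D)$. Apply Theorem 4.1. ∎

### C.3 Episodic MDPs

**Proof of Theorem 4.5.** Let $\mathcal G_a$ contain the reward and all indicator functions. Then $\delta_a$ is the total variation distance between the trajectory laws of policy $a$. Rounding each transition row to accuracy $1/(HmT)$ gives $\log N=\tilde O(\mathsf S^2\mathsf AH)$.

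Fix $z_0$. Let $x_a$ be the vector of probabilities of visiting each (step, state, action) triple under $a$ and $z_0$. Let $w_z$ list the total variation distances between the corresponding transition rows of $z_0$ and $z$. Then
$$\delta_a(z_0,z)\le\langle x_a,w_z\rangle\le2H\,\delta_a(z_0,z).$$
The first inequality follows by coupling the two trajectories until they first differ.

For the second, fix a step. Let $\mu,\mu'$ be its state-action laws under $z_0,z$, and let $P,P'$ be its kernels. This step contributes
$$\mathrm{TV}(\mu\otimes P,\mu\otimes P')\le\mathrm{TV}(\mu\otimes P,\mu'\otimes P')+\mathrm{TV}(\mu',\mu)\le2\delta_a(z_0,z).$$
Lemma D.5, with $\Sigma_a=x_ax_a^\top$, $c=4H^2$ and $D=R=\mathsf{SA}H$, gives $d=\tilde O(\mathsf{SA}H^3)$. Apply Theorem 4.3. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Consider at most $mT$ samples drawn under $\theta$, where each arm and each decision to include a sample precede its outcome. Then (1) fails with probability at most $Ne^{-\beta}$.

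**Proof.** Fix $z$ and write $\delta=\delta_a(z_\theta,z)$. The score $\mathrm{sc}(z,z_\theta;a,o)$ ranges over an interval of length at most $\delta$. Its conditional mean is at least $\delta^2/2-1/(mT)$. By Hoeffding's lemma, $\exp(-2\,\mathrm{sc}+\delta^2/2)$ has conditional mean at most $e^{2/(mT)}$.

The product of these factors therefore has mean at most $e^2$. By Markov's inequality, (1) fails for $z$ with probability at most $e^{2-2\beta}\le e^{-\beta}$. Take a union bound over $z$. ∎

**Lemma D.2.** The kernel $K_k$ has the following properties.

1. The probability that $\delta_\pi(z,y)>\eta_k$ under $y\sim K_k(\cdot\mid\pi,z)$ is at most $Ne^{-u}$.
2. The ratio $K_k(y\mid\pi,z)/K_k(y\mid\pi,z')$ is always at most $e^{2u}$.
3. If $\delta_\pi(z,z')\le2\gamma_k$, this ratio lies between $e^{-1/(4B^2)}$ and $e^{1/(4B^2)}$.

**Proof.** The unnormalized weights lie in $[e^{-u},1]$. The weight of $y=z$ is $1$, and every $y$ farther than $\eta_k$ has weight $e^{-u}$. Together with $N\le e^u$, this gives parts 1 and 2. In part 3, each weight, and hence their sum, changes by a factor of at most $e^{2u\gamma_k/\eta_k}=e^{1/(8B^2)}$. ∎

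**Lemma D.3.** Consider a node in phase $\ell$ that is accurate at $\theta$. Let $S^0\supseteq\dots\supseteq S^\ell$ be the agent's arm sets in phases $0,\dots,\ell$. Each $S^j$ contains an optimal arm, and all its arms have gap at most $2^{-j}$. For $j<\ell$, all arms of $S^j\setminus S^{j+1}$ have gap at least $2^{-j}/8$.

**Proof.** The claim for $S^0$ is immediate. Suppose it holds for $S^j$, where $j<\ell$, and write $\epsilon=2^{-j}$.

Accuracy keeps $z_\theta$ in $\mathcal V_i$ throughout phase $j$. After each answer, every remaining model is within $2\eta_k$ of $z_\theta$ on that probe. By Definition 2.2(2), every $a\in S^j$ satisfies
$$|v_{\bar z}(a)-v_\theta(a)|\le4\sqrt d\,\eta_k+1/(mT)\le\epsilon/16 .$$
The elimination threshold is $\epsilon/4$. So an optimal arm survives, survivors have gap at most $3\epsilon/8$, and eliminated arms have gap at least $\epsilon/8$. ∎

**Lemma D.4 (Capping).** Let $e$ be a request in block $k$, and let $\sigma$ be a solo strategy whose horizon covers the remaining rounds. There is a continuation, depending only on $e$ and $\sigma$, with regret at most
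$$\min\{\rho R_\theta(\sigma),\ 9BT\epsilon_k\}$$
at every $\theta$ at which $e$ is accurate.

**Proof.** Let $\ell$ be the phase of $e$. Assign price $2^{-j}$ to the arms in $S^j\setminus S^{j+1}$ for $j<\ell$, and price $0$ to the arms in $S^\ell$. Run $\sigma$ until its next arm would raise the total price above $8BT\epsilon_k$. From then on, play a fixed arm of $S^\ell$.

By Lemma D.3, each gap lies between one eighth of the price and the price plus $\epsilon_k$. The upper bound gives total regret at most $8BT\epsilon_k+T\epsilon_k\le9BT\epsilon_k$.

Now couple this run with a full run of $\sigma$. If the switch occurs, the gaps in the full run sum to more than $BT\epsilon_k$, while the fixed arm adds at most $T\epsilon_k$. On every path, the capped run therefore has at most $1+1/B$ times the regret of the full run. ∎

**Lemma D.5.** Let $c,R\ge1$. Suppose that for every $z_0$ there are positive semidefinite $D\times D$ matrices $\Sigma_\pi$ of trace at most $R$, and vectors $w_z$ with $\|w_z\|^2\le R$, such that
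$$\delta_\pi(z_0,z)^2\le w_z^\top\Sigma_\pi w_z\le c\,\delta_\pi(z_0,z)^2 .$$
Then the eluder dimension is $O(cD\log(2cRmT))$.

**Proof.** This is the determinant argument of [16]. Take a sequence of length $n$ as in Definition 2.1, and put $A_j=(\epsilon^2/R)I+\sum_{l<j}\Sigma_{\pi_l}$. Then $w_{z_j}^\top A_jw_{z_j}\le(1+c)\epsilon^2$ and $w_{z_j}^\top\Sigma_{\pi_j}w_{z_j}>\epsilon^2$. Hence $\det A_{j+1}\ge(1+\frac1{1+c})\det A_j$.

Bounding $\det A_{n+1}$ through its trace gives
$$\frac nD\le(c+2)\ln\!\Big(1+\frac nD(RmT)^2\Big),$$
which implies the claim. ∎
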